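# Necessary and Sufficient Conditions for Linear Convergence of $\ell^1$-Regularization with Arbitrary Parameter Choice and Nonlinear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grasmair, Haltmeier, and Scherzer proved that $\ell^1$-Tikhonov regularization of a linear equation, with a parameter proportional to the noise level, converges linearly if and only if a source condition and restricted injectivity hold. They left open whether these conditions are also necessary for the residual method. We show that they are necessary for the residual method, and for every other parameter choice, whenever the operator has non-closed range. One noise direction and one sequence of noise levels suffice for the proof. For every operator with closed, infinite dimensional range, necessity fails in a suitable basis.

We also extend the characterization to smooth nonlinear equations. There the source condition remains necessary, but restricted injectivity does not. It is replaced by a sign condition on the second derivative, tested against the source element of minimal norm. One sign gives the rate $\delta$, while the opposite sign prevents every parameter choice from improving on $\sqrt\delta$.

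**Key words.** $\ell^1$-Regularization, Convergence Rates, Converse Results, Residual Method, Nonlinear Ill-posed Equations.

**AMS subject classifications.** 65J20; 47J06; 47A52; 49K40

## 1 Introduction

Many inverse problems lead to an ill-posed equation

$$F(x)=y^\dagger \tag{1.1}$$

between Hilbert spaces, of whose right hand side only an approximation $y$ with $\|y-y^\dagger\|\le\delta$ is known. If the solution $x^\dagger$ is expected to have few non-zero coefficients in an orthonormal basis $(\phi_\lambda)_{\lambda\in\Lambda}$, one stabilizes (1.1) by means of the functional

$$R(x):=\sum_{\lambda\in\Lambda}|\langle\phi_\lambda,x\rangle| .$$

We compare three ways of doing so.

*Residual method*: For given $\tau\ge1$, solve

$$R(x)\to\min\qquad\text{subject to }\|F(x)-y\|\le\tau\delta . \tag{1.2}$$

*Tikhonov regularization with a–priori parameter choice*: For given $C>0$, put $\alpha=C\delta$ and minimize

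$$T_{\alpha,y}(x):=\|F(x)-y\|^2+\alpha R(x). \tag{1.3}$$

*Optimal parameter choice*: Allow any radius in (1.2) and any $\alpha>0$ in (1.3), and take the infimum of the resulting errors. This is not an algorithm, but it bounds from below the error of every parameter choice rule, including Morozov's discrepancy principle.

Our concern is the linear rate

$$\|x-x^\dagger\|\le c\,\delta \tag{1.4}$$

for the regularized solutions $x$. For a bounded linear operator $F=A$, Grasmair, Haltmeier, and Scherzer [11, Theorem 4.7] showed that the a–priori choice yields (1.4) exactly when two conditions hold. The first is the *source condition* $A^*\eta\in\partial R(x^\dagger)$. The second is *restricted injectivity*, that is, injectivity of $A$ on the span of those $\phi_\lambda$ for which $|\langle\phi_\lambda,A^*\eta\rangle|=1$. They present this as a partial answer to the question whether the source condition is necessary for linear convergence of the residual method, which they settle in finite dimensions. Their converse argument requires $\alpha\ge C\delta$, whereas the discrepancy principle may select $\alpha=o(\delta)$.

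Later work went in several directions. Flemming and Gerth [9] proved that, for injective operators, sparsity alone gives (1.4), and Flemming [7] obtained rates without injectivity. Converse theorems are known for $\ell^1$ co-regularization [3], for skewed Bregman distances [8], and for Hölder approximation rates with exact data [15]. In finite dimensions, linear convergence has been studied for linear equations and general convex penalties in [5], and characterized in [17]. For nonlinear equations, (1.4) was derived in [10, Theorem 15] from restricted injectivity of $F'(x^\dagger)$ and a nonlinearity condition. We know of no earlier converse for the Hilbert norm rate (1.4) that covers the residual method in infinite dimensions, arbitrary parameter choices, or nonlinear operators.

In this paper we prove such converses. For linear operators with non-closed range, Theorem 5.1 shows that the conditions of [11] are necessary however the parameter is chosen. Corollary 5.3 answers the question of [11]: the source condition is necessary for the residual method in every basis if and only if the range of the operator is non-closed or finite dimensional.

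For nonlinear operators we introduce a number $\kappa(r)$ that measures the curvature of $F$ in the directions where restricted injectivity fails. Under uniqueness and the source condition, the a–priori choice converges linearly if $\kappa(2/C)<0$, and no faster than $\sqrt\delta$ if $\kappa(2/C)>0$. The number $\kappa(0)$ plays the same role for the optimal parameter choice. In particular, the order of convergence can depend on the constant $C$. The borderline case $\kappa=0$ cannot be decided from the first two derivatives of $F$ (Remark 4.9). It disappears if linear convergence is required to persist under small second order perturbations of $F$, and this gives the equivalence in Theorem 4.6.

Several tools come from optimization. Second order conditions that differ only in the strictness of an inequality, and the alternative between Lipschitz and square root stability, are familiar from perturbation theory [1] and penalty methods [13]. The importance of the source element of minimal norm was stressed by Duval and Peyré [2] in the study of support recovery.

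## 2 Notational Preliminaries

Let $X$ and $Y$ be real separable Hilbert spaces, and let $(\phi_\lambda)_{\lambda\in\Lambda}$ be an orthonormal basis of $X$. We write $x(\lambda):=\langle\phi_\lambda,x\rangle$ and $\|x\|_\infty:=\sup_\lambda|x(\lambda)|$. For $\Lambda'\subset\Lambda$, the closed span of $\{\phi_\lambda:\lambda\in\Lambda'\}$ is $X_{\Lambda'}$, and $\pi_{\Lambda'}$ is the orthogonal projection onto it.

We fix $x^\dagger\in X$, with support $\Omega:=\{\lambda:x^\dagger(\lambda)\ne0\}$, and set $y^\dagger:=F(x^\dagger)$. Throughout, $F\colon X\to Y$ is weakly sequentially continuous, and twice continuously Fréchet differentiable near $x^\dagger$. With $A:=F'(x^\dagger)$ and $B:=F''(x^\dagger)$ we have

$$Q(u):=F(x^\dagger+u)-y^\dagger-Au=\tfrac12B(u,u)+o(\|u\|^2). \tag{2.1}$$

Solutions of minimization problems are always required to have a finite value of $R$. Since $\|x\|\le R(x)$, weak compactness shows that (1.3) has a minimizer, and that (1.2) has one as soon as some admissible element has finite $R$. An *$R$-minimizing solution* is a minimizer of $R$ among the solutions of (1.1).

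**Definition 2.1.** An element $x$ with $R(x)<\infty$ is *efficient* for the data $y$ if there is no $z\in X$ with

$$\|F(z)-y\|\le\|F(x)-y\|\qquad\text{and}\qquad R(z)<R(x).$$

We put $e(y):=\inf\{\|x-x^\dagger\|:x\text{ is efficient for }y\}$.

All solutions of (1.2) and (1.3) are efficient, whatever the radius or the parameter.

**Definition 2.2.** The residual method, or Tikhonov regularization with $\alpha=C\delta$, *converges linearly* if there are $c,\delta_0>0$ such that all its solutions satisfy (1.4) whenever $0<\delta\le\delta_0$ and $\|y-y^\dagger\|\le\delta$. The *optimal parameter choice converges linearly* if there are $c,\delta_0>0$ with $e(y)\le c\delta$ for all such $\delta$ and $y$.

The following fact is standard (cf. [10, Proposition 7]).

**Lemma 2.3.** *Let $x^\dagger$ be the unique $R$-minimizing solution. If $F(x_k)\to y^\dagger$ and $\limsup_kR(x_k)\le R(x^\dagger)$, then $\|x_k-x^\dagger\|\to0$.*

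*Proof.* The sequence is bounded. Each weak subsequential limit solves (1.1) and has $R$-value at most $R(x^\dagger)$, so it equals $x^\dagger$. Hence $x_k\to x^\dagger$ coefficientwise and $R(x_k)\to R(x^\dagger)$. Scheffé's lemma gives $R(x_k-x^\dagger)\to0$. □

Under this uniqueness assumption, comparison with $x^\dagger$ in (1.2) and (1.3) therefore shows that the solutions of both methods tend to $x^\dagger$ as $\delta\to0$, uniformly in the data.

The subdifferential $\partial R(x^\dagger)$ consists of those $\xi\in X$ with $\|\xi\|_\infty\le1$ and $\xi(\lambda)=\operatorname{sign}x^\dagger(\lambda)$ on $\Omega$. The source elements form the closed convex set

$$S:=\{\eta\in Y:A^*\eta\in\partial R(x^\dagger)\}.$$

The source condition reads $S\ne\emptyset$. It forces $\Omega$ to be finite.

## 3 Convergence Rates

In this section we assume $S\neq\emptyset$. Let $P$ be the metric projection onto $S$, which is non-expansive, and let $\eta_0:=P(0)$ be the source element of minimal norm. The set $\Gamma:=\{\lambda:|(A^*\eta_0)(\lambda)|=1\}$ is finite and contains $\Omega$, and $m:=\|\pi_{\Lambda\setminus\Gamma}A^*\eta_0\|_\infty<1$.

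Define the sublinear functional

$$J(u):=\sum_{\lambda\in\Omega}\operatorname{sign}(x^\dagger(\lambda))\,u(\lambda)+\sum_{\lambda\notin\Omega}|u(\lambda)| .$$

Termwise comparison gives, for all $u\in X$ and $\eta\in S$,

$$R(x^\dagger+u)-R(x^\dagger)\ge J(u)\ge\langle\eta,Au\rangle , \tag{3.1}$$

where the first inequality is an equality if $\|u\|$ is small. In the same way,

$$(1-m)\,R(\pi_{\Lambda\setminus\Gamma}u)\le J(u)-\langle\eta_0,Au\rangle . \tag{3.2}$$

**Definition 3.1.** The *critical cone* is $K:=\{h\in\ker A:J(h)\le0\}$. For $r\ge0$ we set

$$\kappa(r):=\sup\bigl\{\langle P(g),B(h,h)\rangle:\ \|g\|\le r,\ h\in K,\ \|h\|=1\bigr\},$$

with $\kappa(r):=-\infty$ if $K=\{0\}$.

By (3.2), $K$ is a closed cone in the finite dimensional space $X_\Gamma$. If $K\neq\{0\}$, then $\kappa$ is non-decreasing and Lipschitz continuous. In that case also $x^\dagger\neq0$, and hence $\eta_0\neq0$.

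*Condition* 3.2 (at level $r\ge0$). The element $x^\dagger$ is the unique $R$-minimizing solution of (1.1), and:

(1) *Source condition:* $S\ne\emptyset$.

(2) *Curvature condition:* $\kappa(r)<0$.

At level $0$ the curvature condition says that

$$\langle\eta_0,B(h,h)\rangle<0\qquad\text{for all }h\in K\setminus\{0\}. \tag{3.3}$$

*Remark* 3.3. Restricted injectivity implies $K=\{0\}$, by the analogue of (3.2) for the source element in question. So does a variational inequality $c_1\|x-x^\dagger\|\le R(x)-R(x^\dagger)+c_2\|F(x)-y^\dagger\|$ with $c_1>0$, on which the linear rate in [10] rests. Indeed, for $x=x^\dagger+th$ with $h\in K$, its right hand side is $O(t^2)$. The linear rates below for $K\ne\{0\}$ are thus not accessible by either approach.

**Lemma 3.4.** *Let $\|h_k\|=1$, $Ah_k\to0$, and $\limsup_kJ(h_k)\le0$. Then a subsequence converges in norm to a unit vector in $K$.*

*Proof.* By (3.2), $R(\pi_{\Lambda\setminus\Gamma}h_k)\to0$. Since $\Gamma$ is finite, a subsequence satisfies $R(h_k-h)\to0$ for some $h\in X_\Gamma$. Then $\|h\|=1$, $Ah=0$, and $J(h)=\lim_kJ(h_k)\le0$. □

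For $\eta\in S$ consider the Lagrangian

$$L_\eta(x):=R(x)-R(x^\dagger)-\langle\eta,F(x)-y^\dagger\rangle .$$

The next lemma is an infinite dimensional version of the uniform quadratic growth of augmented Lagrangians (see [6, 12]).

**Lemma 3.5.** *If $\kappa(r)<0$, then there is $N\in\mathbb N$ such that*

$$\frac1N\|x-x^\dagger\|^2\le L_\eta(x)+N\|F(x)-y^\dagger\|^2 \tag{3.4}$$

*whenever $\|x-x^\dagger\|\le1/N$ and $\eta=P(g)$ with $\|g\|\le r$.*

*Proof.* Suppose that, for every $N=k$, (3.4) fails at some $\eta_k=P(g_k)$ and $x_k=x^\dagger+t_kh_k$, where $\|g_k\|\le r$, $\|h_k\|=1$, and $0<t_k\le1/k$. The $\eta_k$ are bounded. Dividing by $t_k^2$ and using (2.1) and (3.1), we obtain

$$\frac{J(h_k)-\langle\eta_k,Ah_k\rangle}{t_k}+k\Bigl\|Ah_k+\frac{Q(t_kh_k)}{t_k}\Bigr\|^2\le\frac12\langle\eta_k,B(h_k,h_k)\rangle+o(1).$$

Both terms on the left are non-negative, and the right hand side is bounded. Therefore $Ah_k\to0$, and then $J(h_k)\to0$. By Lemma 3.4 we may assume that $h_k\to h\in K$ with $\|h\|=1$. It follows that $0\le\liminf_k\langle\eta_k,B(h,h)\rangle\le\kappa(r)$, a contradiction. □

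We shall compare the regularized solutions with solutions of a linearized problem. These are provided by the following lemma, which is proved in the Appendix.

**Lemma 3.6.** *For every $r\ge0$ there is $c_r$ with the following property. If $\|g\|\le r$ and $\eta=P(g)$, then some $v\in X$ with $\|v\|\le c_r$ satisfies*

$$Av=g-\eta,\qquad J(v)=\langle\eta,Av\rangle .$$

Let $g,\eta,v$ be as in Lemma 3.6, and let $y=y^\dagger+\beta g$ with $\beta>0$. If $u=\beta v+h$ with $h\in K$, and if $\|u\|$ is small, then the sublinearity of $J$ gives

$$F(x^\dagger+u)-y+\beta\eta=Q(u),\qquad R(x^\dagger+u)-R(x^\dagger)\le\langle\eta,Au\rangle=\beta\langle\eta,g-\eta\rangle . \tag{3.5}$$

For Tikhonov regularization we take $\beta=\alpha/2$. For any $\eta\in S$, the functional

$$\Phi_\eta(x):=\frac1\alpha\|F(x)-y+\beta\eta\|^2+L_\eta(x)$$

differs from $T_{\alpha,y}/\alpha$ by a constant, so it has the same minimizers. In the situation of (3.5),

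$$\Phi_\eta(x^\dagger+u)\le\frac1\alpha\|Q(u)\|^2-\langle\eta,Q(u)\rangle . \tag{3.6}$$

In the next two proofs, all constants are independent of $\delta$, of $y$, and of the chosen minimizer.

**Proposition 3.7.** *Let $\alpha=C\delta$. If Condition 3.2 holds at level $2/C$, then Tikhonov regularization converges linearly. If it holds at level $0$, then the error is $O(\sqrt\delta)$.*

*Proof.* Let $x_\alpha$ minimize $T_{\alpha,y}$, and let $\eta=P(g)$ with $\|g\|$ at most the level in question. By Lemma 2.3, inequality (3.4) applies to $x_\alpha$ for small $\delta$. Moreover,

$$\|F(x_\alpha)-y^\dagger\|^2\le2\|F(x_\alpha)-y+\beta\eta\|^2+O(\delta^2).$$

As soon as $2N\alpha\le1$, we therefore have

$$\frac1N\|x_\alpha-x^\dagger\|^2\le\Phi_\eta(x_\alpha)+O(\delta^2)=\min\Phi_\eta+O(\delta^2).$$

For the first assertion take $g=(y-y^\dagger)/\beta$, so that $\|g\|\le2/C$. Then (3.6) with $u=\beta v$ gives $\min\Phi_\eta\le O(\delta^2)$. For the second, take $g=0$ and use $\min\Phi_{\eta_0}\le\Phi_{\eta_0}(x^\dagger)=O(\delta)$. □

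**Proposition 3.8.** *The residual method converges linearly if $\tau>1$ and Condition 3.2 holds at level $\|\eta_0\|/(\tau-1)$. If $x^\dagger$ is the unique $R$-minimizing solution and $K=\{0\}$, it converges linearly for every $\tau\ge1$.*

*Proof.* Let $x^\delta$ solve (1.2). Then $\|F(x^\delta)-y^\dagger\|\le(1+\tau)\delta$, and $x^\delta\to x^\dagger$ by Lemma 2.3.

If $K=\{0\}$, Lemma 3.4 provides $\sigma>0$ with $\|Au\|\ge\sigma\|u\|$ whenever $J(u)\le0$. By (3.1) this applies to $u=x^\delta-x^\dagger$. Hence $\sigma\|u\|\le(1+\tau)\delta+O(\|u\|^2)$, which proves the claim.

Now let $K\ne\{0\}$. Choose $r>\|\eta_0\|/(\tau-1)$ with $\kappa(r)<0$. Choose $c_1$ such that, for small $\delta$,

$$\|Q(u)\|\le c_1\delta^2\qquad\text{whenever }\|u\|\le c_r\tau\delta/\|\eta_0\|,$$

and set $\rho:=\tau\delta-c_1\delta^2$. The continuous function $\psi(\beta):=\beta\|P((y-y^\dagger)/\beta)\|$ satisfies

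$$\beta\|\eta_0\|\le\psi(\beta)\le\beta\|\eta_0\|+\delta .$$

For small $\delta$ there is consequently a $\beta>0$ with $\psi(\beta)=\rho$ and $\rho-\delta\le\beta\|\eta_0\|\le\rho$. The element $g:=(y-y^\dagger)/\beta$ has norm at most $\delta\|\eta_0\|/(\rho-\delta)$, which is at most $r$ for small $\delta$.

Take $\eta$ and $v$ from Lemma 3.6, and note that $\beta\|\eta\|=\rho$. By (3.5), the residual of $x^\dagger+\beta v$ is at most $\rho+c_1\delta^2=\tau\delta$. This element is thus admissible in (1.2), and (3.5) yields

$$R(x^\delta)-R(x^\dagger)\le\langle\eta,y-y^\dagger\rangle-\rho\|\eta\| .$$

On the other hand, $-\langle\eta,F(x^\delta)-y^\dagger\rangle\le\tau\delta\|\eta\|-\langle\eta,y-y^\dagger\rangle$. Adding the two estimates gives $L_\eta(x^\delta)\le c_1\|\eta\|\delta^2$, and (3.4) completes the proof. □

## 4 Necessary Conditions

We no longer assume that $S\neq\emptyset$. The first step is an optimality condition that does not involve the regularization parameter.

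**Lemma 4.1.** *Let $x$ be efficient for $y$, let $F$ be differentiable at $x$, and put $\zeta:=F'(x)^*(y-F(x))$. Then*

$$\operatorname{sign}(x(\lambda))\,\zeta(\lambda)\ge|\zeta(\mu)|\qquad\text{for all }\lambda,\mu\in\Lambda\text{ with }x(\lambda)\ne0 . \tag{4.1}$$

*If $x$ minimizes $T_{\alpha,y}$, the left hand side equals $\alpha/2$.*

*Proof.* Let $|\theta|<1$ and $d:=-\operatorname{sign}(x(\lambda))\phi_\lambda+\theta\phi_\mu$. For small $t>0$ we have $R(x+td)<R(x)$, and therefore $\|F(x+td)-y\|^2>\|F(x)-y\|^2$. Differentiation at $t=0$ gives $\langle\zeta,d\rangle\le0$. Letting $\theta\to\pm1$, we obtain (4.1). The last assertion follows by differentiating $T_{\alpha,y}$ in the direction $\phi_\lambda$. □

**Proposition 4.2.** *Let $0<\delta_k\to0$ and $y_k=y^\dagger+\delta_kg_k$ with $\|g_k\|\le1$. Let $x_k$ be efficient for $y_k$, and assume that $\|x_k-x^\dagger\|=O(\delta_k)$. Then $S\ne\emptyset$ in each of the following cases:*

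(a) *$g_k=g$ for all $k$, where $g\notin\operatorname{ran}A+\ker A^*$.*

(b) *$x_k$ minimizes $T_{C\delta_k,y_k}$ for a fixed $C>0$.*

(c) *$A$ is compact, and $x_k$ solves (1.2) for $y_k$, $\delta_k$, and a fixed $\tau>1$.*

*Proof.* If $x^\dagger=0$, then $0\in S$. So let $x^\dagger\ne0$. After passing to a subsequence, $g_k\rightharpoonup g$ and $v_k:=(x_k-x^\dagger)/\delta_k\rightharpoonup v$. By (2.1),

$$p_k:=\frac{y_k-F(x_k)}{\delta_k}=g_k-Av_k+O(\delta_k)\ \rightharpoonup\ p:=g-Av . \tag{4.2}$$

Since $F'(x_k)\to A$ in operator norm, it follows that $F'(x_k)^*p_k\rightharpoonup\zeta:=A^*p$.

For each fixed $\lambda\in\Omega$, the signs of $x_k(\lambda)$ and $x^\dagger(\lambda)$ eventually agree. Dividing (4.1) by $\delta_k$ and passing to the limit for fixed $\lambda$ and $\mu$, we find

$$\operatorname{sign}(x^\dagger(\lambda))\,\zeta(\lambda)=\|\zeta\|_\infty\qquad\text{for all }\lambda\in\Omega .$$

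If $\zeta\ne0$, this shows that $\Omega$ is finite and $p/\|\zeta\|_\infty\in S$. It remains to exclude $\zeta=0$.

In case (a), $\zeta=0$ would give $g=Av+p\in\operatorname{ran}A+\ker A^*$.

In case (b), Lemma 4.1 gives $|\zeta(\lambda)|=C/2$ for $\lambda\in\Omega$.

In case (c), the constraint in (1.2) is active for large $k$, since otherwise the non-zero element $x_k$ could be scaled down. Thus $\|p_k\|=\tau$. By compactness, $Av_k\to Av$ in norm. If $\zeta=0$, then $\langle p_k,Av_k\rangle\to\langle A^*p,v\rangle=0$, and (4.2) gives

$$1\ge\|g_k\|^2=\tau^2+\|Av\|^2+o(1).$$

This contradicts $\tau>1$. □

*Remark* 4.3. For linear operators, case (b) is essentially [11, Lemma 4.1], where the residuals are divided by $\alpha_k$. Dividing by $\delta_k$ keeps them bounded for every parameter choice, and the task becomes to show that the limit is non-trivial.

By case (a), failure of the source condition implies

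$$\lim_{\delta\to0}\frac{e(y^\dagger+\delta g)}{\delta}=\infty$$

for every $g$ outside $\operatorname{ran}A+\ker A^*$, the domain of the Moore–Penrose inverse. This parallels the classical divergence of regularization methods outside that domain [4, 14]. For quadratic penalties, converse results with an optimally chosen parameter are due to Neubauer [16].

Next we show that curvature of the wrong sign reduces the order of convergence to at most $1/2$.

**Proposition 4.4.** *Let $S\ne\emptyset$.*

(1) *If $\kappa(0)>0$, there is $c>0$ such that, for every small $\delta$, some $y$ with $\|y-y^\dagger\|\le\delta$ satisfies $e(y)\ge c\sqrt\delta$.*

(2) *If $\kappa(2/C)>0$, there is $c>0$ such that, for every small $\delta$, there is $y$ with $\|y-y^\dagger\|\le\delta$ for which all minimizers $x$ of $T_{C\delta,y}$ satisfy $\|x-x^\dagger\|\ge c\sqrt\delta$.*

*Proof.* (1) Choose $h\in K$ with $\gamma:=\frac12\langle\eta_0,B(h,h)\rangle>0$, and put $y_t:=F(x^\dagger+th)$ for $t>0$. Then

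$$\|y_t-y^\dagger\|=O(t^2),\qquad\langle\eta_0,y_t-y^\dagger\rangle=\gamma t^2+o(t^2).$$

It suffices to prove $\liminf_{t\to0}e(y_t)/t>0$, for we may then take $t$ to be a small multiple of $\sqrt\delta$. Suppose instead that, along a sequence $t\to0$, there are elements $x_t=x^\dagger+u_t$, efficient for $y_t$, with $\|u_t\|=o(t)$. Their residuals $\rho_t:=\|F(x_t)-y_t\|$ are then $o(t)$ as well. By (3.1) and (2.1),

$$\begin{aligned}R(x_t)-R(x^\dagger)&\ge\langle\eta_0,F(x_t)-y_t\rangle+\langle\eta_0,y_t-y^\dagger\rangle-\langle\eta_0,Q(u_t)\rangle\\&\ge-\|\eta_0\|\rho_t+\gamma t^2+o(t^2).\end{aligned} \tag{4.3}$$

We construct a better element. Lemma 3.6 with $g=0$ yields, after division by $\|\eta_0\|$, an element $w$ with $\|Aw\|=1$ and $J(w)=-\|\eta_0\|$. Because $F'$ is Lipschitz near $x^\dagger$, there is $c_1>0$ such that, for small $t$,

$$\|F(x^\dagger+th+sw)-y_t\|\le s(1+c_1t)\qquad\text{for }0\le s\le t .$$

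Put $s:=\rho_t/(1+c_1t)$ and $z_t:=x^\dagger+th+sw$. The residual of $z_t$ is at most $\rho_t$. Since $\rho_t-s\le c_1t\rho_t=o(t^2)$,

$$R(z_t)-R(x^\dagger)=J(th+sw)\le-s\|\eta_0\|=-\|\eta_0\|\rho_t+o(t^2).$$

Together with (4.3), this gives $R(z_t)<R(x_t)$ for small $t$, contradicting the efficiency of $x_t$.

(2) Choose $\|g\|\le2/C$ and $h\in K$ such that $\eta:=P(g)$ and $b:=\frac12B(h,h)$ satisfy $\langle\eta,b\rangle>0$. After scaling $h$ down, we have $\gamma:=\langle\eta,b\rangle-\|b\|^2/C>0$. Let $\beta=C\delta/2$ and $y=y^\dagger+\beta g$, and take $v$ from Lemma 3.6. For $u=\beta v+\sqrt\delta\,h$ we have $Q(u)=\delta b+o(\delta)$. Hence (3.6) gives

$$\min\Phi_\eta\le-\gamma\delta+o(\delta).$$

On a fixed neighborhood of $x^\dagger$, however, (3.1) implies

$$\Phi_\eta(x)\ge L_\eta(x)\ge-\langle\eta,Q(x-x^\dagger)\rangle\ge-c_2\|x-x^\dagger\|^2$$

with some $c_2>0$. For small $\delta$, every minimizer therefore lies outside this neighborhood or satisfies $\|x-x^\dagger\|^2\ge\gamma\delta/(2c_2)$. □

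**Definition 4.5.** A property of $F$ holds *robustly* if there is $\varepsilon>0$ such that it holds for $F+G$ whenever $G$ has the regularity required of $F$ in Section 2 and

$$\|G(x)\|\le\varepsilon\|x-x^\dagger\|^2\qquad\text{for all }x\in X.$$

**Theorem 4.6.** *Let $x^\dagger$ be the unique $R$-minimizing solution of (1.1), and assume that $\operatorname{ran}A$ is not closed. Then the following are equivalent:*

(1) *The source condition and the curvature condition (3.3) hold.*

(2) *For some $C>0$, linear convergence of Tikhonov regularization with $\alpha=C\delta$ holds robustly.*

(3) *For some $\tau\ge1$, linear convergence of the residual method holds robustly.*

(4) *Linear convergence of the optimal parameter choice holds robustly.*

*For a given $C>0$, and without any assumption on $\operatorname{ran}A$, linear convergence with $\alpha=C\delta$ holds robustly if and only if $S\neq\emptyset$ and $\kappa(2/C)<0$.*

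*If the word "robustly" is omitted, the conditions remain sufficient, and they remain necessary with $\kappa\le0$ in place of $\kappa<0$.*

*Proof.* We first show that Condition 3.2 at any level $r$, once satisfied, holds robustly. A perturbation $G$ as in Definition 4.5 leaves $y^\dagger$, $A$, $S$, and $K$ unchanged, and it raises $\kappa(r)$ by at most $2\varepsilon(\|\eta_0\|+r)$. It remains to consider uniqueness.

On the bounded set $M:=\{x:R(x)\le R(x^\dagger)\}$ we have $L_{\eta_0}(x)\le\|\eta_0\|\|F(x)-y^\dagger\|$. Lemma 3.5 therefore gives $c>0$ with

$$\|F(x)-y^\dagger\|\ge c\|x-x^\dagger\|^2 \tag{4.4}$$

for $x\in M$ near $x^\dagger$. By Lemma 2.3, the left hand side is bounded away from zero on the rest of $M$. So (4.4) holds on all of $M$ with a smaller $c$. For $\varepsilon<c$, the only solution of $(F+G)(x)=y^\dagger$ in $M$ is thus $x^\dagger$.

If Item 1 holds, then $\kappa(r)<0$ for some $r>0$. Propositions 3.7 and 3.8, applied to $F+G$, give Items 2 and 3 for all large $C$ and $\tau$. Each of these implies Item 4, since regularized solutions exist and are efficient.

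Now assume that the optimal parameter choice converges linearly for $F$. A unit vector $g\in\overline{\operatorname{ran}A}\setminus\operatorname{ran}A$ does not belong to $\operatorname{ran}A+\ker A^*$. Proposition 4.2(a) gives $S\ne\emptyset$, and Proposition 4.4(1) gives $\kappa(0)\le0$.

Suppose that $\kappa(0)=0$. Then $K\neq\{0\}$ and $x^\dagger\ne0$. For $\varepsilon'>0$ consider

$$G(x):=\varepsilon'\|\pi_\Gamma(x-x^\dagger)\|^2Ax^\dagger .$$

Since $K\subset X_\Gamma$ and $\langle\eta,Ax^\dagger\rangle=R(x^\dagger)$ for every $\eta\in S$, this perturbation raises each $\kappa(r)$ by exactly $2\varepsilon'R(x^\dagger)>0$. By Proposition 4.4(1), linear convergence fails for $F+G$, however small $\varepsilon'$ is. Thus Item 4 implies Item 1.

For a given $C$ the argument is the same, with Propositions 3.7, 4.2(b), and 4.4(2). The last assertion has been proved along the way. □

*Remark* 4.7. Assume that $F(x^\dagger+th)=y^\dagger$ for $h\in\ker A$ and small $t$. This holds for linear operators, and under the tangential cone condition $\|Q(u)\|\le c\|Au\|$. Then uniqueness and $S\ne\emptyset$ imply $K=\{0\}$, because $R(x^\dagger+th)\le R(x^\dagger)$ for $h\in K$ and small $t>0$. For such operators the curvature condition is void, and the equivalences of Theorem 4.6 hold without the word "robustly".

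*Example* 4.8. Let $X=\mathbb R^3\oplus\ell^2$ and $Y=\mathbb R^2\oplus\ell^2$, with the standard basis, and let $a>-1$. With $d:=x_1-x_2$, define

$$F(x_1,x_2,x_3,z):=\bigl(x_1+x_2-ad^2,\ x_3+d^2,\ (z_n/n)_n\bigr),\qquad x^\dagger:=(1,1,0,0).$$

Every solution of (1.1) has $R(x)\ge2+(a+1)d^2$, so $x^\dagger$ is the unique $R$-minimizing solution. The range of $A$ is not closed, and $A$ is not even injective on $X_\Omega$. We have

$$S=\{1\}\times[-1,1]\times\{\theta\in\ell^2:|\theta_n|\le n\},\qquad K=\mathbb R\,(1,-1,0,0),$$

and $B(h,h)=4(-a,1,0)$ for unit vectors $h\in K$. Hence $\kappa(r)=4(\min\{r,1\}-a)$. Propositions 3.7 and 4.4 give three regimes:

- For $a>1$, Tikhonov regularization converges linearly for every $C$.
- For $0<a<1$, it converges linearly if $C>2/a$. If $C<2/a$, its worst case error is of exact order $\sqrt\delta$.
- For $-1<a<0$, no parameter choice has worst case error $o(\sqrt\delta)$.

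*Remark* 4.9. If $\kappa=0$, the first two derivatives do not determine the rate. On $X=\mathbb R^2$ let $x^\dagger=(1,1)$, $s=x_1+x_2-2$, $d=x_1-x_2$, and

$$F_b(x):=s-d^4+b\,d\,s^2,\qquad b\in\{0,1/16\}.$$

Both operators have the same $A$, and $B=0$. If $R(x)\le2$, then $s\le0$ and $|ds|\le8$, so $F_b(x)=0$ forces $s=d=0$. Thus $x^\dagger$ is the unique $R$-minimizing solution, and $\kappa\equiv0$.

For small $\delta$, the minimizers of $T_{C\delta,y}$ are close to $x^\dagger$ and satisfy $2(y-F_b)\partial_sF_b=C\delta$ and $4d^3=bs^2$. For $b=0$ this gives $d=0$ and $s=O(\delta)$. For $b=1/16$ and $y=0$ it gives $s\sim-C\delta/2$, so the error is of order $\delta^{2/3}$.

## 5 Application to Linear Equations

Let now $F=A$ be bounded and linear. In this case neither robustness nor an a–priori uniqueness assumption is needed. We use the following result from [11, Proposition 4.6]: if $x^\dagger$ is the unique $R$-minimizing solution and $S\neq\emptyset$, then Item 1 of the next theorem holds.

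**Theorem 5.1.** *Let $\operatorname{ran}A$ be non-closed and $x^\dagger\in X$. Fix $C>0$, $\tau\ge1$, and a unit vector $g\notin\operatorname{ran}A+\ker A^*$. Then the following are equivalent:*

(1) *$A$ is injective on $X_\Omega$, and some $\eta\in S$ satisfies $|(A^*\eta)(\lambda)|<1$ for all $\lambda\notin\Omega$.*

(2) *Tikhonov regularization with $\alpha=C\delta$ converges linearly.*

(3) *The residual method converges linearly.*

(4) *There are $0<\delta_k\to0$ and non-empty sets $M_k$ with*

$$\sup_{x\in M_k}\|x-x^\dagger\|=O(\delta_k),$$

*where $M_k$ is the set of all solutions, for the data $y^\dagger+\delta_kg$, of (1.2) with an arbitrary radius or of (1.3) with an arbitrary $\alpha_k>0$.*

*If $\operatorname{ran}A$ is instead finite dimensional, Items 1–3 are still equivalent.*

*Proof.* Assume Item 1, and let $h\in K$. Then

$$0\ge J(h)-\langle\eta,Ah\rangle\ge\sum_{\lambda\notin\Omega}\bigl(1-|(A^*\eta)(\lambda)|\bigr)|h(\lambda)| ,$$

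so $h\in X_\Omega\cap\ker A=\{0\}$. By (3.1), every solution $x$ of (1.1) with $R(x)\le R(x^\dagger)$ lies in $x^\dagger+K=\{x^\dagger\}$. Propositions 3.7 and 3.8 now give Items 2 and 3, as is known from [11].

Items 2 and 3 each imply Item 4. For Item 3 we must check that (1.2) has a solution. As $g\notin\ker A^*$, the distance of $y^\dagger+\delta g$ from $\operatorname{ran}A$ is less than $\delta$, so some finitely supported element is admissible.

Assume Item 4, and pick $x_k\in M_k$. Proposition 4.2(a) gives $S\ne\emptyset$. In particular, $\Omega$ is finite. Let $\bar x$ solve (1.1) with $R(\bar x)\le R(x^\dagger)$. For large $k$ we have $x_k(\lambda)/x^\dagger(\lambda)>1/2$ on $\Omega$, and thus $R(x_k-x^\dagger/2)=R(x_k)-R(x^\dagger)/2$. Consequently,

$$R\bigl(x_k+\tfrac12(\bar x-x^\dagger)\bigr)\le R(x_k)-\tfrac12R(x^\dagger)+\tfrac12R(\bar x)\le R(x_k).$$

The element $x_k+\frac12(\bar x-x^\dagger)$ has the same image under $A$ as $x_k$, so it also belongs to $M_k$. The diameter of $M_k$ tends to zero, and hence $\bar x=x^\dagger$. So $x^\dagger$ is the unique $R$-minimizing solution, and the quoted result gives Item 1.

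If $\operatorname{ran}A$ is finite dimensional, we use exact data. Item 2 gives $S\ne\emptyset$ by Proposition 4.2(b). Item 3 does so by Proposition 4.2(c), applied with the noise levels $\tau\delta_k/2$ and the factor $2$. The uniqueness argument is unchanged. □

### Operators with Closed Range

The assumptions in Proposition 4.2 and Theorem 5.1 cannot be relaxed without restricting the basis.

**Proposition 5.2.** *Let $A$ be non-compact. There are an orthonormal basis, a number $\sigma>0$, and an element $x^\dagger$ with $R(x^\dagger)<\infty$ and $S=\emptyset$ that have the following property. If $\|y-y^\dagger\|\le\delta$ and $y-y^\dagger\in Aw+\ker A^*$ for some $w\in X$, then every solution $x$ of (1.2) satisfies*

$$\|x-x^\dagger\|\le\frac{1+\tau}{\sigma}\,\delta+4\|w\| . \tag{5.1}$$

*Proof.* As $A$ is not compact, there is $\sigma>0$ such that the spectral subspace $X_0$ of $(A^*A)^{1/2}$ for $[\sigma,\infty)$ is infinite dimensional. For $n\ge1$ let $X_n$ be the spectral subspace for $[2^{-n}\sigma,2^{1-n}\sigma)$. Then $X=\ker A\oplus\bigoplus_{n\ge0}X_n$, and the spaces $AX_n$ are mutually orthogonal. Take the union of orthonormal bases of the summands. Choose $x^\dagger\in X_0$ with infinite support and $R(x^\dagger)<\infty$, so that $S=\emptyset$.

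Denote the components of $x$ and $w$ in $X_n$ by $x^{(n)}$ and $w^{(n)}$. Deleting a non-zero component of $x$ lowers $R$, so it must raise the residual. Hence $x$ has no component in $\ker A$, and

$$\|A(x^{(n)}-w^{(n)})\|\le\|Aw^{(n)}\|\qquad\text{for }n\ge1.$$

It follows that $\|Ax^{(n)}\|\le2\|Aw^{(n)}\|$, and so $\|x^{(n)}\|\le4\|w^{(n)}\|$. Finally,

$$\sigma\|x^{(0)}-x^\dagger\|\le\|A(x-x^\dagger)\|\le(1+\tau)\delta .$$

These estimates give (5.1). □

In this example the error is $O(\delta)$ for exact data, and along every fixed noise direction in $\operatorname{ran}A+\ker A^*$. Thus both the restriction on $g$ in Proposition 4.2(a) and the compactness in Proposition 4.2(c) are needed.

**Corollary 5.3.** *For a bounded linear operator $A$ and $\tau\ge1$, the following are equivalent:*

(1) *For every orthonormal basis and every $x^\dagger$, linear convergence of the residual method implies the source condition.*

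(2) *The range of $A$ is non-closed or finite dimensional.*

*Proof.* Item 2 implies Item 1 by Theorem 5.1. If the range is closed and infinite dimensional, then $A$ is not compact, and its Moore–Penrose inverse $A^\dagger$ is bounded on $Y$. Estimate (5.1) with $w=A^\dagger(y-y^\dagger)$ then shows that Item 1 fails. □

For operators with closed, infinite dimensional range, we do not characterize the individual solutions that the residual method recovers at a linear rate. The last example shows that no condition depending only on $A$, the basis, and the signs of $x^\dagger$ can do so. All conditions in [11] are of this kind.

*Example* 5.4. Let $\varepsilon_n:=2^{-n}$ for $n\ge1$. Let $A\colon\bigoplus_n\mathbb R^3\to\bigoplus_n\mathbb R^2$ be the surjective operator with blocks

$$(t_1,t_2,t_3)\mapsto(t_1+t_3,\ t_2-\varepsilon_nt_3).$$

If $x$ solves (1.2) and $z$ is the $n$-th block of $Ax$, then the $n$-th block of $x$ is $(z_1-t,\ z_2+\varepsilon_nt,\ t)$, where $t$ minimizes

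$$f(t):=|z_1-t|+|z_2+\varepsilon_nt|+|t| .$$

For $z_1,z_2\ge0$ the only minimizer is $t=0$.

First let $x^\dagger$ have the blocks $(\varepsilon_n,\varepsilon_n,0)$, and put $z^\dagger:=(\varepsilon_n,\varepsilon_n)$. If $z_1,z_2\ge0$, the error in block $n$ equals $\|z-z^\dagger\|$. Otherwise $\|z-z^\dagger\|\ge\varepsilon_n$, and the error is at most $f(0)+2\varepsilon_n\le6\|z-z^\dagger\|$. Hence $\|x-x^\dagger\|\le6(1+\tau)\delta$.

Now let $x^\dagger$ have the blocks $(\varepsilon_n,\varepsilon_n^3,0)$, which carry the same signs. Put $\delta_n:=\varepsilon_n^2$, and obtain $y_n$ from $y^\dagger$ by lowering the second entry of block $n$ by $\delta_n$. Suppose that corresponding solutions $x_n$ of (1.2) have error $O(\delta_n)$. The sizes of their supports then tend to infinity.

By Lemma 4.1, the coefficients of $\zeta_n:=A^*(y_n-Ax_n)$ have modulus $\|\zeta_n\|_\infty$ on the support of $x_n$. Since $\|\zeta_n\|=O(\delta_n)$, it follows that $\|\zeta_n\|_\infty=o(\delta_n)$. The first two entries of each block of $\zeta_n$ are the entries of the residual in that block. The $n$-th block of $Ax_n$ is therefore $z=(\varepsilon_n,-\delta_n)+o(\delta_n)$.

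The function $f$ is strictly decreasing for $t<\min\{z_1,-z_2/\varepsilon_n\}=(1+o(1))\varepsilon_n$. So the error is at least $(1+o(1))\varepsilon_n=(1+o(1))\sqrt{\delta_n}$, a contradiction.

## Appendix: Proof of Lemma 3.6

Let $\xi:=A^*\eta$ and $\Gamma':=\{\lambda:|\xi(\lambda)|=1\}$. This set is finite, and $\|\pi_{\Lambda\setminus\Gamma'}\xi\|_\infty<1$. Consider the finitely many vectors

$$\pm A\phi_\lambda\quad(\lambda\in\Omega),\qquad\xi(\lambda)A\phi_\lambda\quad(\lambda\in\Gamma'\setminus\Omega). \tag{A.1}$$

If $\theta\in Y$ has non-positive inner product with all of them, then $\eta+t\theta\in S$ for small $t>0$. Since $\eta=P(g)$, this implies $\langle g-\eta,\theta\rangle\le0$.

By Farkas' lemma, $g-\eta$ is a non-negative combination of the vectors (A.1). By Carathéodory's theorem for cones, the vectors used may be taken linearly independent. Hence $g-\eta=Av$ for some $v\in X_{\Gamma'}$ such that $\xi(\lambda)v(\lambda)\ge0$ for $\lambda\notin\Omega$ and $A$ is injective on $X_{\operatorname{supp}v}$. In particular,

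$$J(v)=\langle\xi,v\rangle=\langle\eta,Av\rangle .$$

It remains to bound $v$, although $\Gamma'$ depends on $g$. We have $\|\eta-\eta_0\|\le r$ and $\|Av\|\le\|g-\eta_0\|\le r+\|\eta_0\|$. Therefore (3.2) gives

$$(1-m)\|\pi_{\Lambda\setminus\Gamma}v\|\le\langle\eta-\eta_0,Av\rangle\le r(r+\|\eta_0\|).$$

The element $\pi_\Gamma v$ belongs to one of the finitely many spaces $X_{\Lambda'}$ with $\Lambda'\subset\Gamma$ on which $A$ is injective. So there is a constant $c$, independent of $g$, with

$$\|\pi_\Gamma v\|\le c\|A\pi_\Gamma v\|\le c\bigl(\|Av\|+\|A\|\,\|\pi_{\Lambda\setminus\Gamma}v\|\bigr).$$

The last two estimates bound $\|v\|$ uniformly for $\|g\|\le r$. □
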